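# Do the Phase Transitions of the Gaussian Information Bottleneck Obey Data Processing?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal information bottleneck representation of a Gaussian pair gains one dimension at each of a sequence of critical tradeoff values, the inverse squares of the canonical correlations. We ask whether these values can be lowered by passing the two variables through separate channels whose outputs are again jointly Gaussian. The first value cannot be lowered, and none can if either channel is linear. We show that two nonlinear channels can lower all the others by arbitrarily large factors. Every Gaussian pair with $n$ nonzero canonical correlations can be generated exactly, without communication or shared randomness, from one sample of any Gaussian pair whose $n$ leading signal-to-noise ratios have a large enough product. For sources of a given rank, this condition is also necessary, up to a factor that depends only on the target and that rank. Thus processing cannot increase the number of transitions, but it can move every transition after the first to an earlier position.

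**Keywords:** Information Bottleneck, Canonical Correlation Analysis, Data Processing, Non-Interactive Simulation

## 1. Introduction

A measure of dependence is expected to decrease when the two variables are processed separately. Mutual information behaves this way. So does the information curve of the information bottleneck (Tishby et al., 1999), which is traced by minimizing $I(X;T)-\beta I(T;Y)$ over representations $T$ of $X$.

For jointly Gaussian variables, Chechik et al. (2005) found a finer structure behind this curve. The optimal $T$ is a noisy linear projection whose dimension grows by one whenever $\beta$ crosses a critical value $\beta_i^c=1/\rho_i^2$, where $\rho_i$ is the $i$-th canonical correlation. It is tempting to read $\beta_i^c$ as the intrinsic price of an $i$-th relevant feature. Under that reading, degrading the data should never make the feature cheaper.

This suggests a question that, to our knowledge, has not been studied. *If $U-X-Y-V$ is a Markov chain, and each of the pairs $(X,Y)$ and $(U,V)$ is jointly Gaussian, must every transition of $(U,V)$ come at least as late as the corresponding transition of $(X,Y)$?* The four variables together need not be Gaussian.

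For the first transition the answer is yes, because $\rho_1$ is the maximal correlation (Lancaster, 1957). We show that for every later transition the answer is no, and we find the rate at which one canonical correlation can be exchanged for the others.

Section 2 sets up the problem. Section 3 states the main theorem, and Section 4 constructs the channels. Section 5 gives the constraints that survive nonlinear processing. Sections 6 to 8 discuss earlier work, implications and open questions. The technical estimates are proved in the appendices.

## 2. Local Processing of Gaussian Pairs

Let $(X,Y)$ be jointly Gaussian with canonical correlations $1>\rho_1\ge\rho_2\ge\dots$, padded with zeros. Its *rank* is the number of nonzero $\rho_i$. The eigenvalues of $\Sigma_{x|y}\Sigma_x^{-1}$ are $\lambda_i=1-\rho_i^2$, and the signal-to-noise ratios are

$$s_i=\frac{1-\lambda_i}{\lambda_i}=\frac{1}{\beta_i^c-1}.$$

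Primes denote the same quantities for a second Gaussian pair $(U,V)$.

We write $(X,Y)\to(U,V)$ if some channels $p(u|x)$ and $p(v|y)$, applied independently, produce exactly the law of $(U,V)$. We call the holders of $X$ and $Y$ Alice and Bob. The relation is transitive. It is unaffected by invertible linear maps, and by removing coordinates that are independent of everything else. We therefore work in canonical coordinates, where the $(X_i,Y_i)$ are independent standard pairs with correlations $\rho_i>0$. We write $\gamma$ for the standard Gaussian density.

A channel is *linear* if it applies a matrix and adds independent Gaussian noise.

**Proposition 2.1** *If $\rho_i'\le\rho_i$ for all $i$, then $(X,Y)\to(U,V)$ by linear channels. Conversely, if $(X,Y)\to(U,V)$ and at least one channel is linear, then $\rho_i'\le\rho_i$ for all $i$.*

**Proof:** For the first claim, add noise to each coordinate or discard it. If both channels are linear, the whitened cross-covariance of $(U,V)$ is $A\,\mathrm{diag}(\rho)B^T$ with contractions $A$ and $B$, so its singular values are at most the $\rho_i$.

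If only Bob's channel is assumed linear, then $V-E[V|X]$ is Gaussian and independent of $(U,X)$. Dividing characteristic functions shows that $(U,E[V|X])$ is Gaussian. Hence $(U,V)$ is a linear processing of $(E[V|X],V)$, which is a linear processing of $(X,Y)$. □

## 3. The Exchange Rate Between Canonical Correlations

Our main result replaces these coordinatewise inequalities by a condition on one product.

**Theorem 3.1** *Let $(U,V)$ be a Gaussian pair of rank $n\ge1$. There is a finite $C_*$, depending only on $n$ and $\rho_1'$, such that the following hold for every Gaussian pair $(X,Y)$, of any rank $r$.*

*(a) If $s_1\cdots s_n\ge C_*$, then $(X,Y)\to(U,V)$.*

*(b) If $(X,Y)\to(U,V)$, then $r\ge n$ and $s_1\cdots s_n\ge2^{-r}s_1'\cdots s_n'$. When $r=n$, the factor $2^{-r}$ can be omitted.*

As an illustration, let the source have correlations $(\rho_1,\varepsilon)$ with $0<\varepsilon\le1/2$, and let the target have correlations $(0.99,0.99)$. There are absolute constants $c,C>0$ such that the target can be generated if $\lambda_1\le c\varepsilon^2$, and cannot if $\lambda_1\ge C\varepsilon^2$. For $\varepsilon=0$, no value of $\rho_1<1$ suffices.

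Exactness is what makes the problem delicate. As $\rho_1\to1$, the first coordinate acts almost as shared randomness, and approximating the target becomes easy. By (b), that coordinate alone never reaches the target. By (a), an arbitrarily weak second coordinate is enough to close the gap.

**Corollary 3.2** *(i) For any $n\ge2$ and $1<\beta_-<\beta_+<\infty$, there are Gaussian pairs $(X,Y)\to(U,V)$ whose optimal bottleneck projections have dimensions $1$ and $n$, respectively, for all $\beta\in[\beta_-,\beta_+]$.*

*(ii) A function of $(\rho_2,\rho_3,\dots)$ that never increases under $\to$ depends only on how many of its arguments are nonzero.*

**Proof:** For (i), take a target of rank $n$ with all critical values below $\beta_-$. Take a source of rank $n$ with $\beta_2^c>\beta_+$, and let $\rho_1\to1$. For (ii), take two sequences with the same number of nonzero entries. Preceded by a large enough $\rho_1$, either one generates a pair having the other as its tail. □

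Part (a) of the theorem is proved in the next section, and part (b) in Section 5.

## 4. Deriving the Channels

### 4.1 A scalar sketch

We first describe the mechanism informally. Take a scalar pair with small correlation $\rho$, and let Bob output $V=w_0+\eta Y$ for a small $\eta$. Then $V$ is a slightly noisy copy of $W=w_0+\eta\rho X$, which Alice knows exactly. She can therefore draw $U$ from any conditional law given $W$. We say that Alice *leads* and Bob *follows*.

A small $\rho$ only narrows the range of $W$, and about $1/\rho$ different offsets $w_0$ restore that range. A strongly correlated coordinate lets the parties agree on one of about $\sqrt{s_1}$ offsets. This is the origin of the product in Theorem 3.1.

Two difficulties remain. A discrete mixture of such variables $W$ is not exactly Gaussian, so the parties must share the lead. They also sometimes disagree about the offset, and this error must be cancelled exactly, including in the tails.

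### 4.2 Coordinates and the folding map

Fix $\sigma\in(\rho_1',1)$. Let $m(z,w)$ be the density of two standard Gaussian vectors in $\mathbb R^n$ with cross-covariance $\sigma I$. Then $m\propto e^{-\|(z,w)\|^2/2}$, where

$$\|(z,w)\|^2=|w|^2+\frac{|z-\sigma w|^2}{1-\sigma^2},\qquad \frac{|z|^2+|w|^2}{1+\sigma}\le\|(z,w)\|^2\le\frac{|z|^2+|w|^2}{1-\sigma}.\tag{1}$$

Define $\theta\in(1,1.05)$ and $K$, and then choose $\eta>0$, by

$$\theta^{15}=\frac2{1+\sigma},\qquad K=\frac{\theta}{(\theta-1)(1-\sigma)},\qquad 16K\eta^2\le1-\frac1\theta,\qquad\frac{\sigma}{1+2\eta^2}\ge\rho_1'.\tag{2}$$

Let $\varphi$ be the density of $N(0,2\eta^2I)$. By Proposition 2.1, it suffices to generate $m$ convolved with $\varphi$ in each variable. A bar will denote convolution with $\varphi$ in the *first* variable only.

We will choose further constants $\delta,N,M,t_0,c_0,L$, in this order. The letters $c,C$ denote positive constants that may depend on $n$ and on choices already made. They never depend on the source, on $L$, or on the scales $t,\ell$ introduced below. We always take $M\ge1$, $L\ge2$ and $1+2/L^2\le\theta$.

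**Lemma 4.1** *If $s_1\cdots s_n\ge(4LM)^{2n}$, linear processing reduces the source to one of rank $n$ with the following form. For some $k\ge1$ and positive integers $q_i$,*

$$\sqrt{s_i}\ge LMq_i\quad(i\le k),\qquad \rho_i=1/q_i\quad(i>k),\qquad\prod_{i\le k}q_i=\prod_{i>k}q_i.$$

The proof is in Appendix A. We assume this form from now on. Let $D$ be diagonal, with $D_i=Mq_i$ for $i\le k$ and $D_i=1/q_i$ for $i>k$. Then $\det D=M^k$.

Bob splits his observation into two parts. He draws a standard Gaussian $\xi\in\mathbb R^k$ and sets

$$Y_i^+=\frac{Y_i}{\rho_i}+\frac{\xi_i}{\sqrt{s_i}},\qquad Y_i^\circ=D_i\Big(\frac{Y_i}{\rho_i}-\frac{\xi_i}{\sqrt{s_i}}\Big)\quad(i\le k),\qquad Y_i^\circ=Y_i\quad(i>k).$$

Since $Y_i/\rho_i-X_i\sim N(0,1/s_i)$ is independent of $X$, the vector $Y^\circ-DX$ is independent of $(X,Y^+)$. Its coordinates are independent and have variances at most $1$. By adding fresh Gaussian noise with variances in $[1,2]$ to $Y^\circ$, Bob obtains $Y^-$ such that

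$$Y^--DX\sim N(0,2I)\quad\text{is independent of }(X,Y^+).\tag{3}$$

Alice forms $X^+,X^\circ,X^-$ in the same way, using her own noise $\xi'$.

Choose a map $\iota:\mathbb Z^k\to\prod_{i>k}\{0,\dots,q_i-1\}$ that induces a bijection on the residue classes modulo $(q_1,\dots,q_k)$. For a length $\ell\ge1$, let $J(y)\in\mathbb Z^k$ be the nearest integer vector to $(D_iy_i/4\ell)_{i\le k}$. Define $b_j\in\mathbb R^n$ by

$$(b_j)_i=-4\ell j_i\quad(i\le k),\qquad (b_j)_i=\ell\,\iota_i(j)/q_i\quad(i>k).$$

The map $x\mapsto Dx+b_{J(x)}$ is a variant of the baker's transformation. It cuts along the strong coordinates and stacks the pieces along the weak ones.

**Lemma 4.2** *(a) For every interval $I$ of length $8\ell/M$, there is a set $B\subset I\times[0,4\ell)^{n-1}$ that $x\mapsto Dx+b_{J(x)}$ maps bijectively onto $[0,\ell)^n$. If $x\in B$ and $D_i|y_i-x_i|<\ell$ for all $i\le k$, then $J(y)=J(x)$.*

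*(b) Let $W=w_0+\eta(DX+b_{J(Y^+)})$. For a random variable $H\ge0$, put $[H]=\sup_x\big(\gamma(x)E[H^\theta|X=x]\big)^{1/\theta}$. The measure $E[H;W\in\cdot\,]$ has density at most*

$$C\,[H]\exp\big(n\ell^2-2K|w-w_0|^2\big).$$

This is also proved in Appendix A. It holds equally with the parties exchanged.

### 4.3 The default protocol

Bob has two kinds of *state*.

- An *idle* state is a density $d$. He draws $W\sim d$ and outputs $V=W+$ independent noise of density $\varphi$.
- A *follower* state is a pair $(w_0,\ell)$. He outputs $V=w_0+\eta(Y^-+b_{J(Y^+)})$. In this case we define $W=w_0+\eta(DX+b_{J(Y^+)})$.

Alice's states are symmetric, with $U,Z$ in place of $V,W$. Each party selects a state according to a *clock*, which is $X_1^+$ for Alice and $Y_1^+$ for Bob. We write $d_z$ for the idle state $N(z,\eta^2I)$.

Divide $[t_0,\infty)$ into *levels* $[t,\theta t)$, where $t=t_0,\theta t_0,\theta^2t_0,\dots$. At level $t$, put $\ell=\delta t$. Consider the cubes $w_0+[0,\eta\ell)^n$, with $w_0\in\eta\ell\,\mathbb Z^n$, that meet the ball $|w|\le\theta^{-3}t$. Their number does not depend on $t$. For each cube, define pairs of idle states $P_0,\dots,P_{2N}$ by

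$$P_{2i}=d_{i\sigma w_0/N}\otimes d_{iw_0/N},\qquad P_{2i+1}=d_{i\sigma w_0/N}\otimes d_{(i+1)w_0/N}.$$

Let $P_*$ be the pair in which Alice uses $d_{\sigma w_0}$ and Bob follows with $(w_0,\ell)$. The *block* of the cube is the list

$$P_0,P_1,\dots,P_{2N},P_*,P_{2N},\dots,P_1,P_0 .$$

Its *mirror block* has the parties exchanged. Concatenate all blocks and mirror blocks of the level into one list, whose length $N_1$ does not depend on $t$. Cut $[t,\theta t)$ into $N_1$ equal *slabs*, and assign the pairs to the slabs in order. By default, a party whose clock lies in a slab uses its own state from that slab's pair.

Adjacent slabs differ in at most one state. Hence, when the clocks lie in equal or adjacent slabs, the states in use form one of the listed pairs.

Choose $\delta$ small and $N$ large so that

$$16n\delta^2\le\theta^{-2}-\theta^{-3},\qquad \|\zeta_0\|^2\le\theta^{-5}t^2\ \text{ for the mean $\zeta_0$ of every $P_i$ at level }t.\tag{4}$$

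This is possible because (1) gives $\|\zeta_0\|^2\le|w_0|^2\big(1+N^{-2}(1-\sigma^2)^{-1}\big)$, while $|w_0|\le(\theta^{-3}+\eta\delta\sqrt n)t$. Next choose $M$ so that a third of a slab has length at least $8\ell/M$.

Let $G$ be the law of $(Z,W)$ under these defaults, restricted to the event that the clocks lie in equal or adjacent slabs. On this event at most one party follows. By Alice's version of (3), the corresponding law of $(U,W)$ is $\bar G$.

**Lemma 4.3** *For a sufficiently large $t_0\ge1/\delta$, we have $G\le m/2$.*

The proof is in Appendix B. Fix such a $t_0$.

### 4.4 Adding a prescribed density

Set

$$Q(u,w)=(\theta-1)|u|^2+|w|^2,\qquad\Phi=c_0\,e^{-\theta^{12}Q/2}.$$

Given a function $0\le f\le\Phi$, we edit the defaults so as to add $f$ to the law of $(U,W)$.

Assign each point $(u,w)$ to the lowest level with $t^2\ge\theta^6Q(u,w)$, and within it to the block whose cube contains $w$. Fix a block, and let $f^b$ be the restriction of $f$ to its points. Put $\nu(w)=\int f^b\,du$ and $\mu=\int\nu$. The block makes three kinds of edit, each activated by a *trigger*.

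1. In the slab of $P_*$, take $B$ from Lemma 4.2(a), with $I$ inside the middle third. Write $w(x)=w_0+\eta(Dx+b_{J(x)})$. The trigger is $X\in B$. If it holds and Alice's clock is in this slab, then with probability $\eta^nM^k\nu(w(X))/\gamma(X)$ she replaces her output by $U\sim f^b(\cdot,w(X))/\nu(w(X))$.
2. In the first slab of $P_{2N}$, the trigger is that Bob's clock lies in the middle third. With probability $\mu/\Pr(\text{trigger})$, he then switches to the idle state $\nu/\mu$.
3. In the first slab of $P_i$, for $i<2N$, consider the party whose states in $P_i$ and $P_{i+1}$ differ, if there is one. The trigger is that its clock lies in the middle third. With probability $\mu/\Pr(\text{trigger})$, it then switches to its state in $P_{i+1}$.

These probabilities are at most one when $c_0$ is small. Indeed, $f^b$ is supported in a ball of radius $Ct$, and $\theta^{12}Q>\theta^4t^2$ on its support unless $t=t_0$. So $f^b$, $\nu$ and $\mu$ are at most $Cc_0t^{2n}e^{-\theta^4t^2/2}$. On the other hand, (4) shows that $\gamma$ on $B$ is at least $ce^{-\theta^3t^2/2}$, and the trigger probabilities in edits 2 and 3 obey the same lower bound.

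Fix such a $c_0$. The same comparison shows that each replacement law, multiplied by its probability, has density at most $C$.

Define the *ideal effect* of an edit as the change it would make to the law of $(U,W)$ if, whenever its trigger held, both parties were in the states of its slab and the follower used the leader's index $J(X)$. The three ideal effects are

$$f^b-\overline{d_{\sigma w_0}\otimes\nu},\qquad\overline{d_{\sigma w_0}\otimes\nu}-\mu\bar P_{2N},\qquad\mu(\bar P_{i+1}-\bar P_i).$$

The first uses the change of variables $dw=\eta^nM^k\,dx$ on $B$. Their sum telescopes to

$$f^b-\mu\bar P_0.\tag{5}$$

Every block thus takes its mass from the same law $\bar P_0=\overline{d_0\otimes d_0}$.

The mirror blocks handle a function $0\le f_1(z,w)\le\Phi(w,z)$ in the same way, with one difference. In edit 1, Bob treats his draw as $W$ and adds noise of density $\varphi$. By Alice's version of (3), the total ideal effect of the mirror blocks on $(U,W)$ is $\bar f_1-(\int f_1)\bar P_0$.

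No edit interrupts a follower. By (3), with or without edits,

$$V-W\ \text{ has density $\varphi$ and is independent of }(U,W).\tag{6}$$

It therefore remains to arrange that $(U,W)$ has law $\bar m$.

### 4.5 Removing the error

Clock values below $t_0$ will supply most of the mass. The rest is divided between the two leaders by the weight $\chi(z,w)=(1+e^{|w|^2-|z|^2})^{-1}$, so that the party with the larger output tends to lead.

**Lemma 4.4** *There is a nonnegative combination $F$ of at most $C$ products of probability densities, each density bounded by $C$ and supported in a ball of radius $C$, such that $f_0=m-G-F$ satisfies*

$$f_0\ge cm,\qquad\chi f_0\le\tfrac{c_0}2e^{-\theta^{13}Q(z,w)/2},\qquad(1-\chi)f_0\le\tfrac{c_0}2e^{-\theta^{13}Q(w,z)/2}.$$

The proof is in Appendix C. To each product in $F$, assign an interval below $t_0$ whose probability under the law of a clock equals the weight of that product. These intervals are disjoint, and the two factors serve as the idle states there. Assign $P_0$ to the remaining interval. Run the mirror blocks with $f_1=(1-\chi)f_0$ and the other blocks with $f$.

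Put $\omega(u,w)=e^{-K(|u|^2+|w|^2)}$ and $\|f\|_\Phi=\operatorname{ess\,sup}|f|/\Phi$.

**Lemma 4.5** *For large $L$, the intervals fit below $t_0$. For every $0\le f\le\Phi$, the law of $(U,W)$ is then*

$$\bar G+\bar F+\bar f_1+f+a(f)\bar P_0+\mathcal R(f),$$

*where $a(f)$ is a real number and*

$$|\mathcal R(f)|\le\epsilon_L\,\omega,\qquad|\mathcal R(f)-\mathcal R(\tilde f)|\le\epsilon_L\|f-\tilde f\|_\Phi\,\omega.$$

*Here $\epsilon_L\to0$ as $L\to\infty$, uniformly over the sources of Lemma 4.1.*

The proof is in Appendix D.

**Proof of Theorem 3.1(a):** Let $g=\overline{\chi f_0}$. Convolution with $\varphi$ turns $e^{-\alpha|z|^2/2}$ into at most $e^{-\alpha|u|^2/(2+4\eta^2\alpha)}$. For $\alpha=\theta^{13}(\theta-1)$ we have $1+2\eta^2\alpha\le\theta$, so $g\le\Phi/2$.

In the other direction, $\chi\ge e^{-|w|^2}/2$, Lemma 4.4 and (1) give $\chi f_0\ge c\,\omega$. Jensen's inequality gives $\bar\omega\ge c\,\omega$. Hence $g\ge c\,\omega$, and we can fix $L$ so that

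$$\epsilon_L\,\omega\le g\le\Phi/2 .$$

The map $f\mapsto g-\mathcal R(f)$ now sends the complete metric space $\{0\le f\le\Phi\}$ into itself, with Lipschitz constant at most $1/2$. At its fixed point, the law of $(U,W)$ is

$$\bar G+\bar F+\bar f_1+g+a\bar P_0=\bar m+a\bar P_0 .$$

Both this law and $\bar m$ have mass one, so $a=0$. By (6), the theorem holds with $C_*=(4LM)^{2n}$. □

## 5. What Processing Cannot Change

Throughout this section, $(X,Y)\to(U,V)$. We begin with part (b) of the theorem, which follows from a known data processing inequality.

For $\alpha>0$ with $\alpha\ne1$, Sibson's information (Sibson, 1969; Verdú, 2015) is

$$I_\alpha(X;Y)=\min_{q}D_\alpha(p_{XY}\,\|\,p_X\otimes q)=\frac{\alpha}{\alpha-1}\log\int\Big(\int p(x)p(y|x)^\alpha dx\Big)^{1/\alpha}dy,$$

where $D_\alpha$ is the Rényi divergence. The first expression shows that $I_\alpha$ cannot increase under separate channels. For a Gaussian pair, the second evaluates to $\frac12\sum_i\log(1+\alpha s_i)$. Using continuity at $\alpha=1$, we obtain

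$$\prod_i(1+\alpha s_i')\le\prod_i(1+\alpha s_i)\qquad\text{for all }\alpha>0.\tag{7}$$

**Proof of Theorem 3.1(b):** Letting $\alpha\to\infty$ in (7) gives $r\ge n$, and also gives the claim for $r=n$. At $\alpha=1/s_n$, the left side is at least $s_1'\cdots s_n'/s_n^n$ and the right side is at most $2^rs_1\cdots s_n/s_n^n$. □

The early part of the cascade is also rigid.

**Proposition 5.1** *For every $i$, $\rho_i'\le\max(\rho_i,\rho_1^2)$. Hence processing cannot raise the dimension of the optimal projection at any $\beta\le(\beta_1^c)^2$.*

**Proof:** By the Hermite expansion, the conditional expectation operator of $(X,Y)$ on mean-zero functions has singular values $\prod_l\rho_l^{j_l}$, over nonzero multi-indices $j$. Its $i$-th singular value therefore lies between $\rho_i$ and $\max(\rho_i,\rho_1^2)$. The operator of $(U,V)$ is that of $(X,Y)$ composed with two contractions, which cannot increase any singular value. □

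Between pairs of equal rank, the product inequality belongs to a one-parameter family.

**Proposition 5.2** *If both pairs have rank $n$, then for $0\le\beta<\beta_1^c$,*

$$\prod_{i=1}^n\lambda_i\,(\beta_i^c-\beta)\le\prod_{i=1}^n\lambda_i'\,\big((\beta_i^c)'-\beta\big).$$

The proof is in Appendix E. The case $\beta=0$ is Theorem 3.1(b) for $r=n$.

Other values of $\beta$ show that $C_*$ cannot be replaced by a fixed multiple of $s_1'\cdots s_n'$. Take $n=2$, $s_1'=s_2'=S$, $s_2=1$ and $\beta=S/(1+S)$. Each factor has the form $(1-\beta\rho^2)/s$. The left side is at least $1/(2(1+S)s_1)$, and the right side is at most $4/(S(1+S))^2$. So the source needs $s_1s_2\ge S^3/8$, although $s_1's_2'=S^2$.

## 6. Relation to Other Works

### 6.1 Canonical and maximal correlation

The use of maximal correlation to limit separate processing goes back to Witsenhausen (1975). Kang and Ulukus (2011) developed data processing inequalities for all singular values of the conditional expectation operator, and Proposition 5.1 is the Gaussian instance of that argument. The same threshold $\rho_i>\rho_1^2$ appears in the identifiability of nonlinear CCA (Han et al., 2026).

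It is classical that nonlinear features, such as $X_1^2$ and $Y_1^2$, can be more correlated than $X_2$ and $Y_2$. Those features are not jointly Gaussian. Theorem 3.1 shows that the gain persists when joint Gaussianity is required.

### 6.2 Distributed simulation

Non-interactive simulation usually allows unlimited copies of the source and a finite output alphabet (Kamath and Anantharam, 2016; De et al., 2018; Heilman and Tarter, 2022). With unlimited copies, our question reduces to the condition $\rho_1'\le\rho_1$.

Exact generation of Gaussian pairs has been studied when the parties share perfect randomness (Li and El Gamal, 2017), and its asymptotic rate was determined by Yu (2026). Our parties share no random variable, since the source has a positive density. We know of no earlier exact conversion between such Gaussian pairs beyond the linear order of Proposition 2.1.

### 6.3 Folding and splitting

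Folding is a familiar way for nonlinear maps to evade the restrictions on linear ones, for example in symplectic embeddings of ellipsoids (Schlenk, 1999) and area-contracting maps of boxes (Guth, 2007). That analogy motivated our construction. The splitting in (3), by adding and subtracting the same noise, is known in statistics as data fission (Leiner et al., 2021).

## 7. Practical Implications

One way to apply the Gaussian bottleneck to data is to transform the two views separately and then analyze their covariances (Painsky and Tishby, 2018). Corollary 3.2 limits what can be inferred when such transformations are stochastic. The number of strong canonical correlations between the features is not a lower bound on that number for the data, even when both pairs are exactly Gaussian. The inequalities of Section 5 do remain valid. Our constants are large, and the channels are not intended as a practical code.

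## 8. Discussion

The cascade of the Gaussian bottleneck has a rigid part and a flexible part. Processing cannot add a transition, advance the first one, or raise the dimension below $(\beta_1^c)^2$. Beyond that range, transitions can be exchanged. For a fixed target and source rank, the product $\prod_{i\le n}(\beta_i^c-1)$ decides feasibility up to a constant factor, however unequal its terms are.

We have not determined how the best $C_*$ depends on the target. Proposition 5.2 shows that this involves more than the target's own product. It is also open whether Proposition 5.1 gives the exact boundary of rigidity, that is, whether $\rho_2$ can always be raised a little when $0<\rho_2<\rho_1^2$.

## Appendix A. The normal form and the folding map

**Proof of Lemma 4.1:** Discard the coordinates beyond $n$. Let $k$ be the number of indices with $\sqrt{s_i}\ge LM$. The hypothesis gives $k\ge1$.

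For $i\le k$, let $q_i$ be the largest power of two not exceeding $\sqrt{s_i}/(LM)$. For $i>k$, let $q_i$ be the smallest power of two with $1/q_i\le\rho_i$, and add noise to lower $\rho_i$ to $1/q_i$. In terms of the original values, $q_i\ge\sqrt{s_i}/(2LM)$ in the first case and $1/q_i\ge\rho_i/2\ge\sqrt{s_i}/(4LM)$ in the second. Hence $\prod_{i\le k}q_i\ge\prod_{i>k}q_i$. Halve factors greater than one on the left until equality holds. □

**Proof of Lemma 4.2:** (a) Choose an integer $p$ with $\frac{4\ell}{M}[p,p+1)\subset I$. Let $j$ range over the full residue system given by $pq_1\le j_1<(p+1)q_1$ and $0\le j_i<q_i$ for $2\le i\le k$. Let $B$ be the union of the boxes

$$B_j=\{x:\ 0\le D_ix_i-4\ell j_i<\ell\ \ (i\le k),\quad0\le x_i<\ell\ \ (i>k)\}.$$

On $B_j$ we have $J=j$, and the image of $B_j$ is $[0,\ell)^k\times\prod_{i>k}\frac{\ell}{q_i}[\iota_i(j),\iota_i(j)+1)$. These images tile the cube. Under the stated condition on $y$, we have $D_iy_i-4\ell j_i\in(-\ell,2\ell)$, so $J(y)=j$.

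(b) Write $v=(w-w_0)/\eta$ and $x^j=D^{-1}(v-b_j)$. By Hölder's inequality, the density at $w$ is

$$\frac{1}{\eta^nM^k}\sum_j\gamma(x^j)\,E[H1_{J(Y^+)=j}\mid X=x^j]\le C[H]\sum_j\big(\gamma(x^j)p_j\big)^{1-1/\theta},$$

where $p_j=\Pr(J(Y^+)=j\mid X=x^j)$.

Given $X=x^j$, the variables $D_iY_i^+-4\ell j_i$ are independent Gaussians with means $v_i$ and variances at most $1$. Thus $p_j\le\prod_{i\le k}e^{-(|v_i|-2\ell)_+^2/2}$. For $i>k$, we have $|x_i^j|=|q_iv_i-\ell\iota_i(j)|\ge(|v_i|-\ell)_+$. Since $(|v_i|-2\ell)_+^2\ge v_i^2/2-4\ell^2$, it follows that

$$\gamma(x^j)p_j\le e^{-|x^j|^2/4}\,e^{n\ell^2-|v|^2/8}.$$

Within a residue class of $j$, the first $k$ coordinates of $x^j$ run over a translate of $\frac{4\ell}M\mathbb Z^k$, and the others are fixed. Those other coordinates take distinct values for distinct classes, in a translate of $\ell\mathbb Z^{n-k}$. As $\ell\ge1$, summing first within and then over classes gives $\sum_je^{-(1-1/\theta)|x^j|^2/4}\le C$. Finally, $(1-1/\theta)|v|^2/8\ge2K|w-w_0|^2$ by (2). □

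## Appendix B. The default law

**Proof of Lemma 4.3:** Split $G$ according to the slabs that contain the two clocks, and assign each term to the level $t$ of the lower slab. There are at most $3N_1$ terms per level. In each term at least one party is idle, so the term is a product measure. Terms that straddle two levels use $P_0$.

Given $X$, Bob's clock has mean $X_1$ and variance at most $\theta-1$. Hence

$$\gamma(x)\Pr(Y_1^+\ge t\mid X=x)\le\exp\Big(-\frac{x_1^2}2-\frac{(t-x_1)_+^2}{2(\theta-1)}\Big)\le e^{-t^2/(2\theta)},$$

so $[1_{Y_1^+\ge t}]\le e^{-t^2/(2\theta^2)}$. The same holds for Alice.

If one party follows, apply Lemma 4.2(b) and (4). If both are idle, use $\Pr(Y_1^+\ge t)\le e^{-t^2/(2\theta)}$. In either case the term has density at most

$$C\exp\big(-t^2/(2\theta^3)-2K|\zeta-\zeta_0|^2\big),\qquad\zeta=(z,w),$$

with $\zeta_0$ as in (4). By (1) and (2),

$$\|\zeta\|^2\le\theta\|\zeta_0\|^2+\tfrac{\theta}{\theta-1}\|\zeta-\zeta_0\|^2\le\theta^{-4}t^2+K|\zeta-\zeta_0|^2 .$$

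The terms of level $t$ therefore sum to at most

$$C\,e^{-(\theta^{-3}-\theta^{-4})t^2/2}\,m(\zeta),\tag{8}$$

where $C$ does not depend on $t_0$. Summing over levels proves the lemma. □

## Appendix C. Filling the bulk

**Proof of Lemma 4.4:** For $\alpha\in[0,1]$ we have $\chi\le e^{\alpha(|z|^2-|w|^2)}$. By (1) and (2), $m\le Ce^{-\theta^{15}(|z|^2+|w|^2)/4}$. Taking $2\alpha=\theta^{14}-\theta^{15}/2$ gives

$$\chi m\le Ce^{-\theta^{14}Q(z,w)/2},$$

and symmetrically for $(1-\chi)m$. So there is a fixed ball $\mathcal B$ such that, outside $\mathcal B\times\mathcal B$, both required upper bounds hold with $m$ in place of $f_0$. Choose a constant $\epsilon>0$ such that, on $\mathcal B\times\mathcal B$, $4\epsilon$ is smaller than $m/2$ and than both of those bounds.

Put $m_1=m-G\in[m/2,m]$. We claim that $\mathcal B$ has a measurable partition $A_1,\dots,A_{N_2}$, with $N_2\le C$, such that

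$$|m_1(z,w)-m_1(z',w)|\le\epsilon\qquad(z,z'\in A_i,\ w\in\mathcal B).$$

By (8), the terms of $G$ above some fixed level sum to at most $\epsilon/4$. The remaining terms are boundedly many products of uniformly bounded functions. Partition $\mathcal B$ finely according to the values of their first factors, and then refine using the uniform continuity of $m$. This proves the claim.

Pick $z_i\in A_i$, let $\epsilon'=\epsilon/(N_2\sup m)$, and set

$$F(z,w)=\sum_i\big(1_{A_i}(z)+\epsilon'1_{\mathcal B}(z)\big)\big(m_1(z_i,w)-3\epsilon\big)1_{\mathcal B}(w).$$

Each factor lies between two positive constants on $\mathcal B$, so it normalizes to a density bounded by $C$. On $\mathcal B\times\mathcal B$ we have $\epsilon\le f_0\le4\epsilon$. Elsewhere $m/2\le f_0\le m$. All three inequalities follow. □

## Appendix D. The error estimate

**Proof of Lemma 4.5:**

*Bad events.* Let $\Xi\in\mathbb R^{3k}$ collect $\xi$, $\xi'$ and the variables $\sqrt{s_i}(Y_i/\rho_i-X_i)$ for $i\le k$. It is standard Gaussian and independent of $X$. Put $R=3(|X|+|\Xi|)/L$. Since $D_i\le\sqrt{s_i}/L$ and $1/\rho_i-\rho_i\le1/\sqrt{s_i}$, each of

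$$|Y_1-X_1|,\qquad D_i|Y_i^+-X_i|,\qquad D_i|X_i^+-Y_i|,\qquad|X_i^\circ-D_iY_i|\qquad(i\le k)\tag{9}$$

is at most $R$. In particular, the four numbers $X_1,Y_1,X_1^+,Y_1^+$ lie within $3R$ of each other.

Let $\mathcal E_1=\{R>\delta'(1+|X_1|)\}$, where $\delta'\le1/10$ is a positive constant with $3\delta'<\delta$ and $9\delta'<(\theta-1)/(3\theta N_1)$. Suppose that $\mathcal E_1$ fails and one of the four numbers lies in level $t$. Then $1+|X_1|\le3t$. Hence $R<\ell$, and $3R$ is less than a third of any slab of this or a neighboring level. In particular, if one of the four numbers lies in the middle third of a slab, all four lie in that slab.

Clearly $\Pr(\mathcal E_1)\to0$ as $L\to\infty$. Any given point separates the two clocks with probability at most $\Pr(3R>L^{-1/2})+2L^{-1/2}$, which also tends to zero. Thus $\int G\ge\Pr(Y_1^+\ge t_0)-o(1)$. Since $\int f_0\ge c$, we get $\int F\le\Pr(Y_1^+<t_0)$ for large $L$, so the intervals fit.

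Let $\mathcal E_2$ be the event that $t_0$, or an endpoint of one of these boundedly many intervals, separates the clocks. Then $\Pr(\mathcal E_2)\to0$ as well. All these limits are uniform in the source.

*The ideal law.* Condition on $(X,Y,\xi,\xi')$. The conditional law $\Pi$ of $(U,W)$ is a product measure. Define a signed measure $\Pi^*$ as the sum of the following terms:

- if the clocks lie in equal or adjacent slabs, the conditional law of $(U,W)$ without edits;
- if Bob's clock lies in an interval below $t_0$, the law $\bar P$, where $P$ is the pair assigned to that interval;
- for each edit whose trigger holds, its probability times the change it would make if both parties were in the states of its slab and the follower used the leader's index.

By (5), $E\Pi^*=\bar G+\bar F+\bar f_1+f+a(f)\bar P_0$ for some number $a(f)$. We set $\mathcal R(f)=E[\Pi-\Pi^*]$.

Outside $\mathcal E_1\cup\mathcal E_2$ we have $\Pi=\Pi^*$. Indeed, the clocks then lie in the same interval below $t_0$, or in equal or adjacent slabs. If a trigger holds, all four numbers lie in its slab, so no other trigger holds. In edit 1 the two indices agree, by (9) and Lemma 4.2(a).

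On $\mathcal E_2\setminus\mathcal E_1$ no trigger holds, and every state involved is $d_0$ or a factor of $F$. So $|\Pi-\Pi^*|\le C\omega$ there, and this event contributes at most $C\Pr(\mathcal E_2)\,\omega$.

*The event $\mathcal E_1$.* Put $\tau=1+|X_1|+2R$. Every slab containing one of the four numbers has level $t\le\tau$. At most four triggers hold, so $|\Pi|+|\Pi^*|$ is dominated by a sum of boundedly many product measures.

Each first factor has density at most

$$C\exp\big(C\tau^2+|X|^2/16-K|u|^2\big).\tag{10}$$

For idle states and edits, this holds because the factor is either a bounded multiple of $\varphi*d_z$ with $|z|\le C\tau$, or a bounded density supported in a ball of radius $C\tau$, possibly convolved with $\varphi$. When Alice follows, with either index, the factor is Gaussian with variances in $[\eta^2,2\eta^2]$. By (9), its mean has norm at most $C\tau+\eta|X|$. Then (10) follows from $2|u-z|^2\ge|u|^2-2|z|^2$ and $4K\eta^2\le1/16$.

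Likewise, each second factor has density at most $C\exp(C\tau^2-K|w|^2)$, unless Bob follows. In that case it is a point mass, either at $w_0+\eta(DX+b_{J(Y^+)})$ or, with $X\in B$, at $w(X)$.

For a constant $C_1$, let $H=1_{\mathcal E_1}\exp(C_1\tau^2+|X|^2/16)$, and put $\Lambda=|X|^2+|\Xi|^2$. On $\mathcal E_1$ we have $\tau^2\le C\Lambda/L^2$ and $\Lambda\ge cL^2$. For large $L$ it follows that $H^\theta\le e^{-cL^2}e^{\Lambda/4}$. Therefore

$$EH+[H]\le Ce^{-cL^2}.$$

For large $C_1$, the terms without a point mass contribute at most $C\,EH\,\omega$.

Now consider the point masses that belong to one block at level $t$. They occur only when $\tau\ge t$. For any prescribed $C_2$, we can therefore choose $C_1$ so that their weight $1_{\mathcal E_1}\exp(C\tau^2+|X|^2/16)$ is at most $e^{-C_2t^2}H$. For the first kind of point mass, apply Lemma 4.2(b). For the second, change variables on $B$ and use $\gamma(x)E[H|X=x]\le[H]$. Since $\ell,|w_0|\le Ct$, both contribute at most

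$$C\,[H]\,e^{(C-C_2)t^2}\,\omega .$$

For large $C_2$, the sum over all blocks and levels is at most $C[H]\,\omega$. This proves the bound on $|\mathcal R(f)|$.

*Dependence on $f$.* The change that an edit makes to a party's conditional law is linear in $f$. So $\Pi^*$ is affine in $f$, and $\Pi$ is a product of two affine factors. The bounds above apply to the absolute values of the linear parts for every signed $f$ with $|f|\le\Phi$. Changing one factor at a time gives the Lipschitz estimate, after multiplying $\epsilon_L$ by a constant. □

## Appendix E. A family of monotone quantities

**Proof of Proposition 5.2:** Feed an arbitrary law $p_X$ with $D_{KL}[p_X\|\gamma]<\infty$ into the channel $p(y|x)$. For $\kappa>0$, define

$$\Psi(\kappa)=\sup_{p_X}\Big\{I(X;Y)-\kappa D_{KL}[p_X\|\gamma]+\kappa\beta D_{KL}[p_Y\|\gamma]\Big\}.$$

Define $\Psi'$ in the same way for $(U,V)$. Any law of $U$ can be passed through $p(x|u)$, $p(y|x)$ and $p(v|y)$, whose composition is $p(v|u)$. Data processing, applied to each of the three terms, gives $\Psi'\le\Psi$.

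Let $v_i=EX_i^2$, and let $h$ denote differential entropy minus that of $\gamma$. The objective equals

$$(1-\kappa\beta)h(Y)+\kappa h(X)-\frac12\sum_i\log\lambda_i-\frac\kappa2\sum_i(1-\beta\rho_i^2)(v_i-1).$$

For $\kappa\beta<1$ both entropies have positive coefficients. Given the $v_i$, independent centered Gaussian inputs maximize both. Hence

$$2\Psi(\kappa)=\sum_i\max_{v>0}\Big\{(1-\kappa\beta)\log(\lambda_i+\rho_i^2v)+\kappa\log v-\log\lambda_i-\kappa(1-\beta\rho_i^2)(v-1)\Big\}.$$

As $\kappa\to0$, the maximizer is asymptotic to $1/(\kappa(1-\beta\rho_i^2))$, and

$$2\Psi(\kappa)=-n\log(e\kappa)-\sum_i\log\big(\lambda_i(\beta_i^c-\beta)\big)+o(1).$$

The same expansion holds for $\Psi'$, because $\rho_1'\le\rho_1$. Comparing the two proves the claim. □

## References

G. Chechik, A. Globerson, N. Tishby, and Y. Weiss. Information bottleneck for Gaussian variables. *Journal of Machine Learning Research*, 6:165–188, 2005.

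A. De, E. Mossel, and J. Neeman. Non interactive simulation of correlated distributions is decidable. In *Proceedings of SODA*, 2018.

L. Guth. The width-volume inequality. *Geometric and Functional Analysis*, 17, 2007.

Z. Han, S. Matthes, and H. Shen. Provable subspace identification of nonlinear multi-view CCA. arXiv:2602.23785, 2026.

S. Heilman and A. Tarter. Dimension-free noninteractive simulation from Gaussian sources. arXiv:2202.09309, 2022.

S. Kamath and V. Anantharam. On non-interactive simulation of joint distributions. *IEEE Transactions on Information Theory*, 62, 2016.

W. Kang and S. Ulukus. A new data processing inequality and its applications in distributed source and channel coding. *IEEE Transactions on Information Theory*, 57, 2011.

H. O. Lancaster. Some properties of the bivariate normal distribution considered in the form of a contingency table. *Biometrika*, 44, 1957.

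J. Leiner, B. Duan, L. Wasserman, and A. Ramdas. Data fission: splitting a single data point. arXiv:2112.11079, 2021.

C. T. Li and A. El Gamal. Distributed simulation of continuous random variables. *IEEE Transactions on Information Theory*, 63, 2017.

A. Painsky and N. Tishby. Gaussian lower bound for the information bottleneck limit. *Journal of Machine Learning Research*, 18, 2018.

F. Schlenk. On symplectic folding. arXiv:math/9903086, 1999.

R. Sibson. Information radius. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 14, 1969.

N. Tishby, F. C. Pereira, and W. Bialek. The information bottleneck method. In *Proceedings of the 37th Allerton Conference*, 1999.

S. Verdú. α-mutual information. In *Information Theory and Applications Workshop*, 2015.

H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28, 1975.

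L. Yu. Exact common information and exact channel synthesis for correlated Gaussian sources. arXiv:2608.26012, 2026.
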